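# Solvability of the Relaxed Regularization Equations for Split Equality Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** In Tuyen's relaxed Tikhonov regularization of a consistent system of split equality problems, each constraint set is replaced by a half-space generated at the unknown point. We ask whether the resulting equations have a solution. They do if, in each of the two spaces, at most one of the constraint functions and the regularizer fails a local compactness condition. This covers one arbitrary continuous convex constraint per space when the regularizers are norm continuous. The number one is sharp. For a single uncoupled equation, a hemicontinuous strongly monotone regularizer gives solvability for every convex constraint exactly when it is norm continuous away from its zero. For two explicit convex cones in $\ell^2$ and a translate of the identity as regularizer, the residual stays bounded away from zero for each value of the parameter. Solutions need not be unique, but every sequence of solutions converges strongly as the parameter tends to zero.

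**Keywords** Hilbert space · Subgradient projection · Regularization · Split equality problem

**Mathematics Subject Classification** 47H05 · 47H14 · 47J06 · 90C25

## 1 Introduction

The *split equality problem* of Moudafi [10] asks for points of two closed convex sets that have the same image under two given linear maps. It contains the split feasibility problem of Censor and Elfving [8]. Tuyen [13] considered a system of such problems, which for constraints given by convex inequalities reads as follows. Let $H_1,H_2,H$ be real Hilbert spaces. For $i=1,\dots,N$, let $c_i:H_1\to\mathbb R$ and $q_i:H_2\to\mathbb R$ be continuous and convex, let $A_i:H_1\to H$ and $B_i:H_2\to H$ be bounded and linear, and let $b_i\in H$. One seeks a point of
$$\Omega=\{(x,y): c_i(x)\le0,\ q_i(y)\le 0,\ A_ix-B_iy=b_i,\ i=1,\dots,N\},\tag{1.1}$$
which is assumed to be nonempty.

Tuyen regularized this problem with hemicontinuous strongly monotone operators $S$ on $H_1$ and $T$ on $H_2$. When metric projections onto the constraint sets are used, his equations have a unique solution, which converges strongly as the parameter $\alpha$ tends to $0$ [13, Theorem 3.1]. Since these projections may be expensive, he also replaced the sets by half-spaces, as in the relaxed methods of Fukushima [9] and Yang [14]. This gives the system
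$$\sum_{i=1}^N\big(x-P_{C_i(x,\xi_i)}x+A_i^*(A_ix-B_iy-b_i)\big)+\alpha Sx=0,\tag{1.2}$$
$$\sum_{i=1}^N\big(y-P_{Q_i(y,\eta_i)}y-B_i^*(A_ix-B_iy-b_i)\big)+\alpha Ty=0,\tag{1.3}$$
where $\xi_i\in\partial c_i(x)$, $C_i(x,\xi_i)=\{u: c_i(x)+\langle\xi_i,u-x\rangle\le0\}$, and $\eta_i$ and $Q_i(y,\eta_i)$ are defined likewise from $q_i$. We call $(x,y)$ a *solution* if (1.2)–(1.3) hold for some choice of the subgradients.

Theorem 4.1 of [13] states that this system also has a unique solution, and refers to the proof for metric projections. That proof rests on monotonicity. Here, however, the half-spaces move with the unknown, so the projections are Polyak's subgradient projections [12], whose residuals need not be monotone. This raises the question: *does the relaxed system have a solution at all?*

We obtain the following answers.

* A solution exists if, at each point of each space, at most one of the constraint functions and the regularizer is irregular in the sense of Definition 2.1. Without this condition there is still a generalized solution, in which the projection steps may be shortened (Theorem 3.2).
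* Solutions and generalized solutions converge strongly as $\alpha\to0$ (Theorem 3.4). No boundedness on bounded sets is required of the subdifferentials or of $S$ and $T$. Uniqueness fails already for polyhedral data in the plane (Example 3.6).
* For one constraint and no coupling, solvability for all constraint functions is equivalent to norm continuity of $S$ away from its zero (Theorem 4.1).
* For two constraints in infinite dimensions, there may be no solution for any $\alpha>0$, and no sequence of approximate solutions either, even under Slater's condition and with $S$ a translate of the identity (Theorem 4.3).

Thus the existence and uniqueness assertions of [13, Theorem 4.1] are both false as stated, while its convergence assertion is true. The proof of [13, Theorem 4.2], on the explicit relaxed method, relies on that theorem. We make no claim about the explicit method itself.

Subgradient projections were studied as operators by Pauwels [11] and by Bauschke, Wang, Wang and Xu [2]. In particular, they are continuous exactly when the function is Fréchet differentiable off its zero sublevel set, and they need not be weakly continuous even then [2, Section 5]. Surjectivity without monotonicity is classically obtained through the pseudomonotone operators of Brezis [4] and the class $(S)_+$ of Browder [7], and our passage from weak to strong convergence follows their pattern. Recently, Brito, Lara and Yuan [5] proved surjectivity theorems for star monotone operators under topological hypotheses such as compactness or weak-to-norm semicontinuity, combined with convexity of the values. The residuals in (1.2)–(1.3) have none of these properties in general. We have not found an earlier treatment of their solvability.

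## 2 Preliminaries

Let $X$ be a real Hilbert space and write $t^+=\max\{t,0\}$. Standard facts on convex functions and monotone operators can be found in [1].

A *constraint function* is a continuous convex $f:X\to\mathbb R$ that takes a nonpositive value. Its subdifferential is locally bounded and has a sequentially closed graph in the norm $\times$ weak topology. In particular,
$$\ell_f(x)=\inf_{r>0}\ \sup\{\|\xi\|:\xi\in\partial f(x'),\ \|x'-x\|<r\}$$
is finite and locally bounded. If $f(x)>0$, then $0\notin\partial f(x)$. The residuals of the subgradient projections at $x$ form the set
$$R_f(x)=\Big\{\frac{f(x)}{\|\xi\|^2}\,\xi:\ \xi\in\partial f(x)\Big\}\ \text{ if } f(x)>0,\qquad R_f(x)=\{0\}\ \text{ if } f(x)\le0 .$$

**Definition 2.1** A constraint function $f$ is *regular at* $x$ if either $f(x)\le0$, or every sequence $\xi_k\in\partial f(x_k)$ with $x_k\to x$ has a norm convergent subsequence. An operator $S:X\to X$ is *regular at* $x$ if it is norm continuous at $x$.

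A constraint function is regular at each point of Fréchet differentiability, by Šmulian's theorem [2, Fact 5.4]. The same holds for a finite maximum of convex functions that are Fréchet differentiable at the point. If $\dim X<\infty$, every constraint function is regular everywhere.

The next two lemmas are standard.

**Lemma 2.2** [1] *A hemicontinuous $\gamma$-strongly monotone operator $S:X\to X$ is bijective and norm-to-weak continuous, and $S^{-1}$ is $1/\gamma$-Lipschitz.*

**Lemma 2.3** [1] *Let $f$ be continuous and convex. The Moreau envelopes $f^k(x)=\min_u\{f(u)+\frac k2\|u-x\|^2\}$ are convex, have Lipschitz gradients, and increase pointwise to $f$. Moreover,*
$$\nabla f^k(x)\in\partial f\big(x-\tfrac1k\nabla f^k(x)\big),\qquad \|\nabla f^k(x)\|\le\|\xi\|\quad\forall\xi\in\partial f(x).$$

Since $f^k\ge f^l$ for $k\ge l$ and each $f^l$ is weakly lower semicontinuous,
$$x_k\rightharpoonup x\ \Longrightarrow\ \liminf_k f^k(x_k)\ge f(x).\tag{2.1}$$

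The following lemma will take the place of monotonicity.

**Lemma 2.4** *Let $g_k\le f$ be continuous convex functions, and let $z_k\rightharpoonup z$ with $\liminf_k g_k(z_k)\ge f(z)$. Suppose that $\xi_k\in\partial g_k(z_k)$, $\mu_k\ge0$ and $0\le\mu_kg_k(z_k)\le K$ for all $k$. Then*
$$\liminf_k\mu_k\langle\xi_k,z_k-z\rangle\ge0 .$$
*If $f(z)>0$, then $\{\mu_k\}$ is also bounded.*

*Proof* We have $\mu_k\langle\xi_k,z_k-z\rangle\ge\mu_k(g_k(z_k)-f(z))$. If $f(z)\le0$, the right side is nonnegative. If $f(z)>0$, then eventually $g_k(z_k)\ge f(z)/2$ and so $\mu_k\le 2K/f(z)$. Hence the right side has nonnegative lower limit. □

Let $\overline{\mathbb N}=\{1,2,\dots\}\cup\{\infty\}$ be the one-point compactification of the positive integers.

**Lemma 2.5** *Let $p_k\rightharpoonup p_\infty$ in $X$ and $\beta_k\to\beta_\infty$ in $\mathbb R$. Then $f(x)=\max_{k\in\overline{\mathbb N}}(\langle p_k,x\rangle-\beta_k)$ is convex and Lipschitz. The set $\partial f(x)$ consists of the sums $\sum_k\theta_kp_k$, where $\theta$ is a probability vector supported on the indices that are active at $x$, that is, attain the maximum.*

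*Proof* The sequence $\{p_k\}$ is bounded, so $f$ is Lipschitz. The set $K$ of active indices is compact, and Danskin's formula gives $f'(x;v)=\max_{k\in K}\langle p_k,v\rangle$. The set of sums is the image of the probability measures on $K$ under an affine, weak\*-to-weak continuous map. It is therefore convex and weakly compact, and its support function is $f'(x;\cdot)$. □

## 3 Main Results

We keep the data of (1.1), with $\Omega\neq\emptyset$, and assume only that $S$ and $T$ are hemicontinuous and $\gamma$-strongly monotone. For $z=(x,y)\in H_1\times H_2$, put
$$f_i(z)=c_i(x),\quad f_{N+i}(z)=q_i(y),\quad Gz=(Sx,Ty),\quad \varphi(z)=\sum_{i=1}^N\|A_ix-B_iy-b_i\|^2,$$
and let $L=\frac12\nabla\varphi$. The operator $L$ is affine, continuous and monotone, and
$$\langle Lz,z-\bar z\rangle=\varphi(z)\quad\text{whenever }\varphi(\bar z)=0.$$
System (1.2)–(1.3) becomes
$$0\in\sum_{j=1}^{2N}R_{f_j}(z)+Lz+\alpha Gz.\tag{3.1}$$
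In the *uncoupled case* $A_i=0$, $B_i=0$, $b_i=0$, $q_i\equiv-1$, $T=I$, it reduces to $y=0$ and
$$0\in\sum_{i=1}^NR_{c_i}(x)+\alpha Sx.\tag{3.2}$$

### 3.1 Existence of Solutions

**Definition 3.1** A point $z$ is a *generalized solution* of (3.1) if
$$\sum_{j=1}^{2N}\lambda_j\xi_j+Lz+\alpha Gz=0,\qquad\xi_j\in\partial f_j(z),\tag{3.3}$$
where $\lambda_j=0$ if $f_j(z)\le0$, and otherwise $\lambda_j=f_j(z)/\rho_j^2$ for some $\rho_j\in[\|\xi_j\|,\ell_{f_j}(z)]$.

Solutions correspond to the choice $\rho_j=\|\xi_j\|$. We say that *condition* (R) *holds at* $(x,y)$ if at most one of $c_1,\dots,c_N,S$ is irregular at $x$ and at most one of $q_1,\dots,q_N,T$ is irregular at $y$.

**Theorem 3.2** *For every $\alpha>0$, there is a generalized solution $z$ of (3.1) that is a solution provided (R) holds at $z$. In particular, if (R) holds everywhere, then (1.2)–(1.3) is solvable for every $\alpha>0$.*

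*Proof* **Step 1: a finite-dimensional fixed point problem.** Fix $k\ge1$. For $\lambda\in[0,k]^{2N}$, Lemma 2.2 shows that $\sum_j\lambda_j\nabla f_j^k+L+\alpha G$ has a unique zero $z(\lambda)$. Strong monotonicity gives
$$\alpha\gamma\|z(\lambda)-z(\lambda')\|\le\Big\|\sum_j(\lambda_j-\lambda_j')\nabla f_j^k(z(\lambda'))\Big\|,$$
so $z(\cdot)$ is continuous. By Brouwer's theorem, the self-map of $[0,k]^{2N}$ with components
$$\lambda\mapsto\min\Big\{k,\ \frac{f_j^k(z(\lambda))^+}{\|\nabla f_j^k(z(\lambda))\|^2+1/k}\Big\}$$
has a fixed point $\lambda^k$. Put $z_k=z(\lambda^k)=(x_k,y_k)$ and $\xi_j^k=\nabla f_j^k(z_k)$. Then
$$\sum_j\lambda_j^k\xi_j^k+Lz_k+\alpha Gz_k=0,\qquad \|\lambda_j^k\xi_j^k\|^2\le\lambda_j^kf_j^k(z_k).\tag{3.4}$$

**Step 2: strong convergence.** Let $\bar z\in\Omega$. Since $f_j^k(\bar z)\le0$, we have $\langle\xi_j^k,z_k-\bar z\rangle\ge f_j^k(z_k)$. Pairing (3.4) with $z_k-\bar z$ gives
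$$\sum_j\lambda_j^kf_j^k(z_k)+\varphi(z_k)+\alpha\gamma\|z_k-\bar z\|^2\le-\alpha\langle G\bar z,z_k-\bar z\rangle.\tag{3.5}$$
All terms on the left are nonnegative. Hence $\|z_k-\bar z\|\le\|G\bar z\|/\gamma$, and each term is at most $\alpha\|G\bar z\|^2/\gamma$.

Pass to a subsequence with $z_k\rightharpoonup z=(x,y)$. By (3.4) and the strong monotonicity of $L+\alpha G$,
$$\alpha\gamma\|z_k-z\|^2\le-\sum_j\lambda_j^k\langle\xi_j^k,z_k-z\rangle-\langle Lz+\alpha Gz,z_k-z\rangle.$$
Lemma 2.4 and (2.1) show that the right side has nonpositive upper limit. Thus $z_k\to z$, and consequently $Lz_k\to Lz$ and $Gz_k\rightharpoonup Gz$.

**Step 3: the limit equation.** Suppose that $f_j(z)\le0$. Then
$$\|\lambda_j^k\xi_j^k\|^2\le\lambda_j^kf_j^k(z_k)\le\langle\lambda_j^k\xi_j^k,z_k-z\rangle,$$
so $\lambda_j^k\xi_j^k\to0$.

Suppose that $f_j(z)>0$. By Lemma 2.4, $\{\lambda_j^k\}$ is bounded, so the truncation at $k$ is eventually inactive. By (2.1) and $f_j^k\le f_j$, we have $f_j^k(z_k)\to f_j(z)$. By Lemma 2.3, $\limsup_k\|\xi_j^k\|\le\ell_{f_j}(z)$, and $\xi_j^k$ is a subgradient of $f_j$ at the point $z_k-\xi_j^k/k$, which tends to $z$. Along a further subsequence,
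$$\xi_j^k\rightharpoonup\xi_j\in\partial f_j(z),\qquad\|\xi_j^k\|\to\rho_j\in[\|\xi_j\|,\ell_{f_j}(z)].$$
As $\xi_j\ne0$, it follows that $\lambda_j^k\to\lambda_j=f_j(z)/\rho_j^2>0$.

Taking weak limits in (3.4), we see that $z$ is a generalized solution.

**Step 4: the use of (R).** The $H_1$-component of (3.4) is a vanishing sum of the terms $\lambda_i^k\xi_i^k$ $(i\le N)$, the term $\alpha Sx_k$, and a norm convergent term coming from $L$. If (R) holds at $z$, then along a subsequence all but at most one of these terms converge in norm. Since the sum vanishes, the remaining term converges in norm as well. For each $i\le N$ with $f_i(z)>0$ we have $\lambda_i>0$, so $\xi_i^k\to\xi_i$ and $\rho_i=\|\xi_i\|$. The same argument applies to the $H_2$-component. Hence $z$ is a solution. □

**Corollary 3.3** *System (1.2)–(1.3) is solvable for every $\alpha>0$ in each of the following cases:*

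i) *$H_1$ and $H_2$ are finite-dimensional;*

ii) *each $c_i$ and $q_i$ is Fréchet differentiable wherever it is positive;*

iii) *$N=1$, and $S$ and $T$ are norm continuous.*

For norm continuous $S$ and $T$, solvability can also be secured for any $N$ by changing the description of $\Omega$. Replace $c_1$ by $\max_ic_i$, replace $q_1$ by $\max_iq_i$, and replace the other constraint functions by $-1$. Then $\Omega$ is unchanged and (R) holds everywhere.

### 3.2 Convergence and Nonuniqueness

**Theorem 3.4** *Let $\alpha_n>0$, $\alpha_n\to0$, and let $z_n$ be any generalized solution of (3.1) with $\alpha=\alpha_n$. Then $z_n$ converges strongly to the unique $z^*\in\Omega$ such that*
$$\langle Gz^*,\bar z-z^*\rangle\ge0\quad\forall\bar z\in\Omega.\tag{3.6}$$

*Proof* Let $\lambda_j^n,\xi_j^n$ be as in (3.3), and put $\mu_j^n=\lambda_j^n/\alpha_n$. The argument for (3.5) gives, for every $\bar z\in\Omega$,
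$$\sum_j\mu_j^nf_j(z_n)+\frac{\varphi(z_n)}{\alpha_n}+\gamma\|z_n-\bar z\|^2\le-\langle G\bar z,z_n-\bar z\rangle.\tag{3.7}$$
Hence $\{z_n\}$ is bounded, and the nonnegative terms on the left are bounded by a constant $K$.

Consider any subsequence with $z_n\rightharpoonup z$. Since $\varphi(z_n)\to0$, we have $\varphi(z)=0$, and so $\langle Lz_n,z_n-z\rangle\ge0$. Therefore (3.3) yields
$$\gamma\|z_n-z\|^2\le-\sum_j\mu_j^n\langle\xi_j^n,z_n-z\rangle-\langle Gz,z_n-z\rangle .$$
Lemma 2.4, with $g_n=f_j$, shows that $z_n\to z$. Then $\{\ell_{f_j}(z_n)\}$ is bounded, and
$$\big(f_j(z_n)^+\big)^2\le\lambda_j^nf_j(z_n)\,\ell_{f_j}(z_n)^2\le K\alpha_n\ell_{f_j}(z_n)^2\to0 .$$
Thus $z\in\Omega$.

By (3.7), $\langle G\bar z,\bar z-z\rangle\ge0$ for all $\bar z\in\Omega$. Replace $\bar z$ by $z+t(\bar z-z)$, divide by $t$ and let $t\downarrow0$. This shows that $z$ satisfies (3.6). By strong monotonicity, (3.6) has at most one solution in $\Omega$, so the whole sequence converges to it. □

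**Remark 3.5** Let $c$ be any constraint function on $X$. Corollary 3.3 iii), with $Sx=x-a$, shows that $I+tR_c$ is surjective for every $t>0$. Thus the conclusion of Minty's theorem holds for $R_c$. If $\phi$ is a strict contraction, the choice $S=I-\phi$ shows that
$$x\in t\phi(x)+(1-t)\big(x-R_c(x)\big)$$
has a solution for every $t\in(0,1)$. By Theorem 3.4, these solutions converge strongly as $t\downarrow0$. This extends Browder's approximating curve [6] to subgradient projections.

**Example 3.6** In $\mathbb R^2$, let $c_1(v,s)=\max\{v,v+2s\}$, $c_2(v,s)=v-2s$ and $Sx=x-(1,0)$. For $v>0$,
$$R_{c_1}(v,0)=\Big\{\frac{v\,(1,\eta)}{1+\eta^2}:0\le\eta\le2\Big\},\qquad R_{c_2}(v,0)=\Big\{\frac v5(1,-2)\Big\}.$$
The choices $\eta=1/2$ and $\eta=2$ give the sums $(v,0)$ and $(2v/5,0)$. Hence, for every $\alpha>0$, inclusion (3.2) has the two distinct solutions
$$\Big(\frac{\alpha}{\alpha+1},0\Big)\quad\text{and}\quad\Big(\frac{5\alpha}{5\alpha+2},0\Big).$$

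Uniqueness also fails for $N=1$. On $\mathbb R$, take $c_1(x)=\max\{x,2x-1\}$, $Sx=x-7/4$ and $\alpha=1$. Then $7/8$, $1$ and $9/8$ all solve (3.2).

**Remark 3.7** Generating the half-spaces at the previous point $x_{n-1}$ restores unique solvability, but convergence is lost. Take $c_1(v,s)=v+|s|$, $Sx=x-(1,0)$ and $x_0=(v_0,s_0)$ with $s_0\neq0$. The resulting points $x_n=(v_n,s_n)$ are
$$x_n=(1,0)-\frac{(1,\operatorname{sgn}s_{n-1})}{2(1+\alpha_n)}.$$
As $\alpha_n\to0$, they accumulate at the two infeasible points $(1/2,\pm1/2)$.

## 4 Nonexistence of Solutions

Condition (R) can fail in two ways: through one constraint together with the regularizer, or through two constraints. We show that either can destroy solvability.

### 4.1 One Constraint

**Theorem 4.1** *Let $S:X\to X$ be hemicontinuous and strongly monotone, and let $\alpha>0$. The following are equivalent:*

i) *$S$ is norm continuous at every point $x$ with $Sx\ne0$;*

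ii) *$0\in R_c(x)+\alpha Sx$ has a solution for every constraint function $c$;*

iii) *$0\in R_c(x)+\alpha Sx$ has a solution for every Lipschitz convex $c$ that takes a negative value.*

*Proof* Assume i), and let $x$ be the generalized solution given by Theorem 3.2 in the uncoupled case. If $c(x)\le0$, then $c$ is regular at $x$. Otherwise $\alpha Sx=-\lambda\xi\neq0$, so $S$ is regular at $x$. In both cases (R) holds, which proves ii). Clearly ii) implies iii).

Now let $S$ fail to be norm continuous at a point $x^\circ$ with $Sx^\circ\ne0$. We construct a function $c$ that violates iii).

**Step 1: normalization.** Put $\kappa=\alpha\|Sx^\circ\|$. If $c(x^\circ+\kappa x)=\tilde c(x)$, then $R_c(x^\circ+\kappa x)=\kappa R_{\tilde c}(x)$. Replacing $S$ by $\alpha\kappa^{-1}S(x^\circ+\kappa\,\cdot)$, we may assume that $\alpha=1$, $x^\circ=0$, and $p=-S(0)$ is a unit vector.

Let $\gamma$ be a constant of strong monotonicity, and put $Ju=S^{-1}(-u)$. Then $J$ is $1/\gamma$-Lipschitz, $Jp=0$, and
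$$\langle u-u',Ju-Ju'\rangle\le-\gamma\|Ju-Ju'\|^2 .\tag{4.1}$$

By Lemma 2.2, there are $x_n\to0$ such that $E_n=S(0)-Sx_n$ satisfies $E_n\rightharpoonup0$ and $\|E_n\|\to\rho>0$. After passing to a subsequence, the Gram–Schmidt process gives orthonormal vectors $e_n\perp p$ with $\|E_n-\rho e_n\|\to0$.

Let $\|u\|\le2$ and $x=Ju$, so that $\|x\|\le 3/\gamma$. Monotonicity gives $\langle p+E_n-u,x-x_n\rangle\ge0$. Hence
$$\rho\langle e_n,x\rangle\ge-\langle p-u,x\rangle-\varepsilon_n,\tag{4.2}$$
where $\varepsilon_n=(3+\|E_n\|)\|x_n\|+3\|E_n-\rho e_n\|/\gamma\to0$ does not depend on $u$.

**Step 2: construction of $c$.** Set
$$\sigma=\tfrac1{10}\min\{\rho,1\},\qquad\tau_k=2^{-k-3}\sigma^2\quad(k\ge1).$$
By norm-to-weak continuity of $S$, we can choose radii $r_k\downarrow0$ inductively so that, with $\beta_k=\gamma\tau_kr_k^2/8$,
$$r_{k+1}\le\beta_k,\qquad |\langle Sx-S(0),p\rangle|\le\tau_{k+1}\ \text{ whenever }\|x\|\le r_k.\tag{4.3}$$
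Next choose $d_k=e_{n_k}$, with $n_1<n_2<\cdots$, so that $\varepsilon_{n_k}\le\beta_k$ and
$$|\langle d_k,Ju\rangle|\le\beta_k\quad\text{for all } u\in V_{k-1}=\operatorname{span}\{p,d_1,\dots,d_{k-1}\}\text{ with }\|u\|\le2.\tag{4.4}$$
This is possible because these points $Ju$ form a compact set and $e_n\rightharpoonup0$.

Put $\tau_\infty=\beta_\infty=0$ and $d_\infty=0$, and define
$$p_k=(1-\tau_k)p+\sigma d_k,\qquad c(x)=1+\tau_1+\max_{k\in\overline{\mathbb N}}\big(\langle p_k,x\rangle-\beta_k\big).$$
Lemma 2.5 applies, and $c(-sp)<0$ for large $s$. With the notation
$$t=-\langle p,x\rangle,\qquad\Delta_k=\tau_kt+\sigma\langle d_k,x\rangle-\beta_k,\qquad\Delta=\max_{k\in\overline{\mathbb N}}\Delta_k\ge\Delta_\infty=0,$$
we have $c(x)=1+\tau_1-t+\Delta$.

Suppose that $x$ is a solution. Then there are $\lambda\ge0$ and $\xi\in\partial c(x)$ such that
$$x=J(\lambda\xi),\qquad\lambda\|\xi\|^2=c(x)^+.\tag{4.5}$$

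**Step 3: the case $\lambda\le1$.** Let $x'=J(\lambda p)$. By (4.1), $\langle p,x'\rangle\ge0$. Together with (4.4), this shows that the index $\infty$ is active at $x'$. So $p\in\partial c(x')$ and $c(x')\ge1+\tau_1$.

Both $x$ and $x'$ are zeros of the strongly monotone operator $\lambda\partial c+S$. Hence $x=x'$ and $\lambda\xi=\lambda p$. Now (4.5) gives $\lambda>0$, then $\xi=p$, and finally $\lambda=c(x)>1$. This is a contradiction.

**Step 4: the case $\lambda=1+h$ with $h>0$.** Put $u=\lambda\xi$, and write $\xi=\sum_k\theta_kp_k$ as in Lemma 2.5. Since $\langle\xi,x\rangle\ge c(x)-c(0)=\Delta-t$, inequality (4.1) gives
$$\gamma\|x\|^2\le\langle p-u,x\rangle\le ht-\lambda\Delta.\tag{4.6}$$
Hence $0\le\Delta\le t$ and $c(x)\le1+\tau_1$. By (4.5),
$$\lambda\|\xi\|^2\le1+\tau_1.\tag{4.7}$$
We have $\|\xi\|\ge1-\tau_1$ and $(1+5\tau_1)(1-\tau_1)^2>1+\tau_1$. Therefore $h<5\tau_1<1$ and $\|u\|\le2$. Also $x\ne0$: at $0$ only the index $\infty$ is active, which would give $\xi=p$ and $\lambda=1$.

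Let $m$ be the least index with $\|x\|>r_m$. By (4.6), $t\ge\gamma r_m^2$. We will show that $\theta$ is supported on $\{m-1,m,m+1,m+2\}$.

If a finite index $k$ is active, then $\Delta_k\ge0$, so $\beta_k\le\|p_k-p\|\|x\|<\|x\|$. For $k\le m-2$, however, (4.3) gives $\|x\|\le r_{m-1}\le\beta_k$. Thus $\theta_k=0$ for $k\le m-2$.

Next we claim that $h\le5\tau_m$. This is already known if $m=1$. If $m\ge2$, then $\sum_k\theta_k\tau_k\le\tau_{m-1}=2\tau_m$ and $\|x\|\le r_{m-1}$. By (4.3),
$$h-4\tau_m\le h-\lambda\sum_k\theta_k\tau_k=\langle u-p,p\rangle\le\tau_m,$$
which proves the claim. Using (4.2), (4.6), $\sigma\le\rho/10$ and $\beta_m\le\tau_mt/8$, we obtain
$$\Delta\ge\Delta_m\ge\tau_mt-\frac{ht+\beta_m}{10}-\beta_m\ge\frac{\tau_mt}2-2\beta_m\ge\frac{\tau_mt}4>0.\tag{4.8}$$

Finally, let $\mathcal I=\{k\in\overline{\mathbb N}:k\ge m+3\}$, and put
$$\Theta=\sum_{k\in\mathcal I}\theta_k,\qquad w=\sum_{k\in\mathcal I}\theta_kd_k,\qquad u'=u-\lambda\sigma w.$$
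The vector $u'$ is the orthogonal projection of $u$ onto $V_{m+2}$, so $\|u'\|\le2$. By (4.1) and (4.4),
$$\langle w,x\rangle\le\langle w,Ju'\rangle\le\sum_{k\in\mathcal I}\theta_k\beta_k.$$
Since $\Delta_k=\Delta$ on the support of $\theta$, it follows that
$$\Theta\Delta=\sum_{k\in\mathcal I}\theta_k\Delta_k\le\Theta\,\tau_{m+3}\,t=\Theta\,\frac{\tau_mt}8 .$$
In view of (4.8), this forces $\Theta=0$.

So $\theta$ is supported on at most four finite indices, and $\sum_k\theta_k^2\ge1/4$. As $\sigma^2=16\tau_1$,
$$\|\xi\|^2\ge(1-\tau_1)^2+\frac{\sigma^2}4\ge1+2\tau_1 .$$
This contradicts (4.7). Hence there is no solution. □

**Remark 4.2** The hypotheses of [13, Theorem 4.1] allow operators that violate i). This is related to the gap between Gâteaux and Fréchet differentiability of convex functions; see [3].

For a direct example, let $\{e_n\}$ be the standard basis of $\ell^2$, and let $Mx$ be the unique maximizer of $\langle x,w\rangle-\sum_nw_n^2/(2n)$ over the closed unit ball. Then $M$ is monotone, bounded and norm-to-weak continuous. Moreover, $M(0)=0$ and $M(e_n/n)=e_n$. Thus $Sx=x+Mx+e_1$ is hemicontinuous, strongly monotone and bounded on bounded sets, but it violates i) at $0$.

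### 4.2 Two Constraints

Let $X=\mathbb R\times\mathbb R\times\ell^2$, with points $x=(v,s,w)$. Put $t_n=2^{-n}$ and $t_\infty=w_\infty=0$, and define
$$c_1(x)=\max_{n\in\overline{\mathbb N}}\big\{(1-t_n^2)v+(4-2t_n)s+20w_n\big\},\qquad c_2(x)=v-\frac s{10}+\|w\|.$$
Both functions are convex, Lipschitz and positively homogeneous, and both are negative at $(-1,0,0)$. Let $a=(1,0,0)$.

**Theorem 4.3** *For all $\alpha>0$, $x\in X$, $u_1\in R_{c_1}(x)$ and $u_2\in R_{c_2}(x)$,*
$$\|u_1+u_2+\alpha(x-a)\|\ge10^{-5}\,\frac{\alpha}{1+\alpha}.$$
*In particular, (3.2) with these two constraints and $Sx=x-a$ has no solution for any $\alpha>0$.*

*Proof* Write $u_i=\lambda_i\xi_i$, with $\xi_i\in\partial c_i(x)$ and $\lambda_i=c_i(x)^+/\|\xi_i\|^2$. By homogeneity, $\langle\xi_i,x\rangle=c_i(x)$. Lemma 2.5 gives
$$\xi_1=(\omega_1,\omega_2,\zeta),\qquad\tfrac34\le\omega_1\le1,\quad3\le\omega_2\le4,\quad\|\zeta\|\le20 .$$
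Also $\xi_2=(1,-\frac1{10},\eta)$ with $\|\eta\|\le1$, and $\eta=w/\|w\|$ if $w\ne0$. Thus
$$9\le\|\xi_1\|^2\le417,\qquad 1\le\|\xi_2\|^2\le2.01.$$

Put $(F_1,F_2,F_3)=u_1+u_2+\alpha x$ and $\varepsilon=\max\{|F_2|,\|F_3\|\}$. Then $F_1\le\lambda_1+\lambda_2+\alpha v$, and
$$\varepsilon\ge3\lambda_1-\frac{\lambda_2}{10}\ \text{ if }s\ge0,\qquad\varepsilon\ge\frac{\lambda_2}{10}-4\lambda_1\ \text{ if }s<0,\tag{4.9}$$
$$\varepsilon\ge\langle F_3,\eta\rangle\ge\lambda_2+\lambda_1\langle\zeta,\eta\rangle\ \text{ if }w\ne0.\tag{4.10}$$
We claim that
$$F_1\le2\cdot10^4(1+\alpha)\varepsilon.\tag{4.11}$$

Suppose first that $v>0$. We show that $\lambda_1+\lambda_2\le45\varepsilon$ by considering four cases.

*Case 1: $s\ge0$, $w\ne0$.* By (4.10), $\varepsilon\ge\lambda_2-20\lambda_1$. Adding eight times the first inequality of (4.9) gives $9\varepsilon\ge4\lambda_1+\lambda_2/5$, and the bound follows.

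*Case 2: $s\ge0$, $w=0$.* Only the index $\infty$ is active, so $\xi_1=(1,4,0)$ and $\lambda_1\ge v/17$. Also $\lambda_2\le v\le17\lambda_1$. By (4.9), $\varepsilon\ge\lambda_1$. Hence $\lambda_1+\lambda_2\le18\varepsilon$.

*Case 3: $s<0$, $w=0$.* The active indices are those that maximize $-vt_n^2-2st_n$. The function $t\mapsto-vt^2-2st$ is strictly concave and is positive for small $t>0$. Hence at most two indices are active, and they are finite. It follows that $\|\zeta\|^2\ge200$.

Since $c_1(x)\le v\le c_2(x)$, we get $\lambda_1\le v/200$ and $\lambda_2\ge v/3$, so $\lambda_1\le3\lambda_2/200$. By (4.9), $\varepsilon\ge\lambda_2/25$. Hence $\lambda_1+\lambda_2\le26\varepsilon$.

*Case 4: $s<0$, $w\ne0$.* Here $c_1(x)\le v+20\|w\|\le20c_2(x)$, so $\lambda_1\le5\lambda_2$. Also $\lambda_2\ge v/3$. If $\langle\zeta,w\rangle<0$, then $c_1(x)=\langle\xi_1,x\rangle\le v$, and
$$\lambda_1\|\zeta\|\le\frac{v\|\zeta\|}{9+\|\zeta\|^2}\le\frac v6\le\frac{\lambda_2}2.$$
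Whatever the sign of $\langle\zeta,w\rangle$, inequality (4.10) therefore gives $\varepsilon\ge\lambda_2/2$. Hence $\lambda_1+\lambda_2\le12\varepsilon$.

Now $c_1(x)\ge v$ if $s\ge0$, and $c_2(x)\ge v$ if $s<0$. So $v\le417(\lambda_1+\lambda_2)$, and $F_1\le45(1+417\alpha)\varepsilon$. This proves (4.11) for $v>0$.

Suppose next that $v\le0$. We may assume that $F_1>0$. Put $m=\max\{c_1(x)^+,c_2(x)^+\}$ and $\mu=m+|v|$. Then $F_1\le\lambda_1+\lambda_2\le2m$, so $\mu>0$ and
$$\lambda_1c_1(x)+\lambda_2c_2(x)\ge\frac{m^2}{417}\ge\frac{mF_1}{834}.$$
The inequalities $c_i(x)\le m$ give $4s\le\mu$ and $\|w\|-s/10\le\mu$, whence $|s|+\|w\|\le10\mu$. Therefore
$$10\mu\varepsilon\ge F_2s+\langle F_3,w\rangle=\lambda_1c_1(x)+\lambda_2c_2(x)+\alpha\|x\|^2+F_1|v|\ge\frac{\mu F_1}{834}.$$
This proves (4.11) in the remaining case.

Finally, let $\delta=\|u_1+u_2+\alpha(x-a)\|$. Then $\varepsilon\le\delta$ and $\alpha-F_1\le\delta$. By (4.11), $\alpha\le\delta+2\cdot10^4(1+\alpha)\delta\le10^5(1+\alpha)\delta$. □

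**Remark 4.4** The failure is stable under changes of $a$. If $\|a'-a\|<5\cdot10^{-6}$, then (3.2) with $Sx=x-a'$ has no solution for any $\alpha\in(0,1]$. In contrast with Remark 3.5, the range of $I+t(R_{c_1}+R_{c_2})$ is not even dense, for any $t>0$.

The failure also occurs with nontrivial coupling. Take $H_1=H_2=H=X$, $N=2$, $A_i=B_i=I$, $b_i=0$, $q_i\equiv-1$ and $S=T=I-a$. Equation (1.3) gives $(2+\alpha)(x-y)=\alpha(x-a)$. Then (1.2) becomes the inclusion of Theorem 4.3 with parameter $\alpha+2\alpha/(2+\alpha)$, so it has no solution.

**Corollary 4.5** *Fix $N\ge2$ and the spaces $H_1,H_2,H$. System (1.2)–(1.3) is solvable for all data as in Section 3 and all $\alpha>0$ if and only if $H_1$ and $H_2$ are finite-dimensional. The equivalence remains true if only Lipschitz constraint functions and translates of the identity as regularizers are allowed.*

*Proof* Sufficiency is Corollary 3.3 i). For necessity, we may assume by symmetry that $\dim H_1=\infty$. Identify $X$ with a closed subspace of $H_1$, and compose $c_1$ and $c_2$ with the orthogonal projection onto $X$. Take $c_i\equiv-1$ for $i>2$, $Sx=x-a$, and uncoupled data. The $X$-component of (3.2) is the inclusion of Theorem 4.3, which has no solution. □

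## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
2. Bauschke, H.H., Wang, C., Wang, X., Xu, J.: On subgradient projectors. SIAM J. Optim. **25**, 1064–1082 (2015). Numbering as in arXiv:1403.7135
3. Borwein, J.M., Fabian, M.: On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability. Canad. J. Math. **45**, 1121–1134 (1993)
4. Brezis, H.: Équations et inéquations non linéaires dans les espaces vectoriels en dualité. Ann. Inst. Fourier **18**, 115–175 (1968)
5. Brito, J.M.M., Lara, F., Yuan, J.: Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997 (2026)
6. Browder, F.E.: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82–90 (1967)
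7. Browder, F.E.: Fixed point theory and nonlinear problems. Bull. Am. Math. Soc. **9**, 1–39 (1983)
8. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
9. Fukushima, M.: A relaxed projection method for variational inequalities. Math. Program. **35**, 58–70 (1986)
10. Moudafi, A.: Alternating CQ-algorithms for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**, 809–818 (2014)
11. Pauwels, B.: Subgradient projection operators. arXiv:1403.7237 (2014)
12. Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**, 14–29 (1969)
13. Tuyen, T.M.: Regularization methods for the split equality problems in Hilbert spaces. Bull. Malays. Math. Sci. Soc. **46**, 44 (2023)
14. Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. Inverse Probl. **20**, 1261–1266 (2004)
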